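\documentclass[final,3p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\def\bx{\boldsymbol{x}}
\def\bmu{\boldsymbol{\mu}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bOmega{\boldsymbol{\Omega}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\bDelta{\boldsymbol{\Delta}}
\def\bpsi{\boldsymbol{\psi}}
\def\bgamma{\boldsymbol{\gamma}}
\def\wt{\widetilde}

\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\begin{document}

\begin{frontmatter}

\title{A short proof of identifiability for mixtures of multivariate contaminated normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An elementary proof is given of the identifiability theorem of Punzo and McNicholas for mixtures of multivariate contaminated normal distributions.
Along the single curve $(t,t^3,t^9,\ldots)$, the tails of all multivariate normal densities are strictly ordered, so a mixture determines the weight of each of its normal terms.
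One inequality then identifies the clusters.
No identifiability result for normal mixtures is assumed, not even the univariate one, and no transforms, projections, or generic directions are used.
The fourteen parsimonious models are covered at once, and all overfitted representations of the density are obtained as a by-product.
\end{abstract}

\begin{keyword}
Contaminated normal distribution \sep identifiability \sep Kronecker substitution \sep mixture models \sep model-based clustering.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Normal mixtures, often with the covariance constraints of \citet{BR93} and \citet{CG95}, are a standard tool for clustering.
Their estimates are sensitive to outliers, and \citet{PM16} address this by giving each cluster a contaminated normal distribution \citep{Tukey60}.
A cluster then has a normal component for its ``good'' points and a second one, with the same mean and an inflated covariance matrix, for its ``bad'' points.

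For the fitted clusters to be meaningful, the density must determine them.
The main theorem of \citet[][Propositions~1 and~2]{PM16} says that it does, provided that no two clusters have both equal means and proportional covariance matrices.
Related conditions are used for cluster-weighted models by \citet{PM14} and for doubly contaminated mixtures by \citet{YPM26}.
The theorem involves two tasks.
\begin{description}
\item[Recovering the normal terms.]
For this, \citet{PM16} cite the identifiability of multivariate normal mixtures.
That result is due to \citet{YS68}, who reduce it to the univariate theorem of \citet{Teicher63}.
A simplified proof, which also allows singular covariance matrices, is given by \citet[][Proposition~2]{DD20}.
It treats the univariate case by comparing tails, shows that some direction keeps the projected components distinct, and then projects.
Another route, through characteristic functions and a theorem of Borel on entire functions, is taken by \citet[][Theorem~3.3]{FMR24}.
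\item[Grouping the terms into clusters.]
For this, \citet{PM16} count the terms, match the clusters of two parameterizations, examine both ways of aligning the components of matched clusters, and solve the resulting systems of equations.
\end{description}

In this note both tasks are shortened, and both are carried out in full.
The models are recalled in Section~\ref{sec:method}, and the whole proof is in Section~\ref{sec:ident}.
For the first task, the density is evaluated along one explicit curve that does not depend on the parameters, and a single limit settles every dimension.
For the second, we observe that the two components of any competing cluster must occupy the only two scales available to them, in increasing order.
Some consequences, and the necessity of the condition, are considered in Section~\ref{sec:further}.
Section~\ref{sec:disc} contains closing remarks.

\section{Methodology}
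\label{sec:method}

\subsection{The general model}

Let $\phi(\bx;\bmu,\bSigma)$ be the normal density on $\mathbb{R}^d$ with mean $\bmu$ and symmetric positive definite covariance matrix $\bSigma$, so that
\begin{equation}
\ln\phi(\bx;\bmu,\bSigma)=\ln\phi(\boldsymbol{0};\bmu,\bSigma)+\bx'\bSigma^{-1}\bmu-\tfrac12\,\bx'\bSigma^{-1}\bx .
\label{eq:log}
\end{equation}
A contaminated normal mixture with $G$ clusters has density
\begin{equation}
p(\bx;\bpsi)=\sum_{g=1}^G\pi_g\left[\alpha_g\phi(\bx;\bmu_g,\bSigma_g)+(1-\alpha_g)\phi(\bx;\bmu_g,\eta_g\bSigma_g)\right],
\label{eq:model}
\end{equation}
where $\bpsi=\{\pi_g,\alpha_g,\bmu_g,\bSigma_g,\eta_g\}_{g=1}^G$, the $\pi_g$ are positive and sum to one, $0<\alpha_g<1$, and $\eta_g>1$.
The two normal densities in the bracket are the good and bad components of cluster $g$.
The usual restriction $\alpha_g>1/2$ is allowed but not needed.

We call $\bpsi$ \emph{separated} if
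\begin{equation}
(\bmu_g,\bSigma_g)\neq(\bmu_h,a\bSigma_h)\qquad\text{for all } g\neq h \text{ and all } a>0.
\label{eq:sep}
\end{equation}
This is the condition of \citet[][Proposition~1]{PM16}, written without norms.

\subsection{Parsimonious variants}
\label{sec:pars}

Write $\bSigma_g=\lambda_g\bOmega_g$, with $\lambda_g>0$ and $|\bOmega_g|=1$, and let $\bOmega_g=\bGamma_g\bDelta_g\bGamma_g'$ be a spectral decomposition.
The fourteen models of \citet{PM16} arise by constraining the volumes $\lambda_g$, the shapes $\bDelta_g$, and the orientations $\bGamma_g$.
The unconstrained model \eqref{eq:model} is called VVV.
In the VEE model, and in its submodels EII, VII, EEI, VEI, and EEE, all clusters share one matrix $\bOmega$.
For these six models, \eqref{eq:sep} says exactly that the means are distinct.

\section{Identifiability}
\label{sec:ident}

Let $\bpsi$ and $\wt{\bpsi}$ be two parameterizations of the same density, with $G$ and $\wt{G}$ clusters.
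\citet{PM16} display condition \eqref{eq:sep} for $\bpsi$ and use it, in their proof, for both.
Some requirement on $\wt{\bpsi}$ is unavoidable, because a cluster can always be replaced by two copies of half the weight.
Proposition~\ref{pro:1} gives their theorem for the VVV model, and shows that separation of $\wt{\bpsi}$ may be replaced by $\wt{G}\leq G$.
Proposition~\ref{pro:2} deduces the parsimonious cases.

We begin with the normal terms.
The statement of Lemma~\ref{lem:1} is that of \citet{YS68}, and the idea of isolating a dominant term goes back at least to \citet{Teicher63}.
What makes this idea directly applicable in $\mathbb{R}^d$ is the substitution of \citet{Kronecker82}, a familiar device in polynomial algebra \citep[see, e.g.,][]{AR14}.

\begin{lem}
\label{lem:1}
Normal densities with distinct pairs $(\bmu,\bSigma)$ are linearly independent.
\end{lem}

\begin{proof}
Put
\[
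\bgamma(t)=\bigl(t,\,t^3,\,t^9,\,\ldots,\,t^{3^{d-1}}\bigr)'.
\]
The substitution $\bx=\bgamma(t)$ turns the monomials $x_i$ and $x_ix_j$, $i\leq j$, into distinct positive powers of $t$, because the exponents of a monomial are the base-3 digits of the resulting power.
By \eqref{eq:log}, $\ln\phi(\bgamma(t);\bmu,\bSigma)$ is therefore a polynomial in $t$ whose nonconstant terms determine $\bSigma^{-1}$ and $\bSigma^{-1}\bmu$, and hence $(\bmu,\bSigma)$.

Suppose that $\sum_{k=1}^Kc_k\phi(\bx;\bmu_k,\bSigma_k)=0$ for all $\bx$, with distinct pairs and every $c_k\neq0$.
The polynomials $P_k(t)=\ln\phi(\bgamma(t);\bmu_k,\bSigma_k)$ have nonconstant differences.
Number them so that $P_1$ is the largest for large $t$.
Then $P_k(t)-P_1(t)\to-\infty$ for $k>1$, and
\[
0=c_1+\sum_{k>1}c_k\,e^{P_k(t)-P_1(t)}\longrightarrow c_1\qquad\text{as } t\to\infty,
\]
a contradiction.
\end{proof}

\begin{pro}
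\label{pro:1}
Let $p(\bx;\bpsi)=p(\bx;\wt{\bpsi})$ for all $\bx$, where $\bpsi$ is separated.
If $\wt{\bpsi}$ is separated, or if $\wt{G}\leq G$, then $G=\wt{G}$ and, after relabelling,
\[
\pi_g=\wt{\pi}_g,\quad \alpha_g=\wt{\alpha}_g,\quad \bmu_g=\wt{\bmu}_g,\quad \bSigma_g=\wt{\bSigma}_g,\quad \eta_g=\wt{\eta}_g,\qquad g=1,\ldots,G.
\]
\end{pro}

\begin{proof}
By Lemma~\ref{lem:1}, each normal density has the same total weight in the two mixtures.
All weights are positive, so the same normal densities occur in both.

Take a cluster $s$ of $\wt{\bpsi}$.
Its good component occurs in $\bpsi$, so $(\wt{\bmu}_s,\wt{\bSigma}_s)=(\bmu_g,a\bSigma_g)$ for some $a>0$ and some $g$, which is unique by \eqref{eq:sep}.
Its bad component, with parameters $(\bmu_g,a\wt{\eta}_s\bSigma_g)$, also occurs in $\bpsi$.
By \eqref{eq:sep}, both can only come from cluster $g$, so $a$ and $a\wt{\eta}_s$ lie in $\{1,\eta_g\}$.
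Because $a<a\wt{\eta}_s$, we get $a=1$ and $\wt{\eta}_s=\eta_g$, that is,
\begin{equation}
(\wt{\bmu}_s,\wt{\bSigma}_s,\wt{\eta}_s)=(\bmu_g,\bSigma_g,\eta_g).
\label{eq:copy}
\end{equation}

Let $S_g$ be the set of clusters $s$ that lead to $g$; these sets partition $\{1,\ldots,\wt{G}\}$.
Equating the total weights of the two components of cluster $g$ gives
\begin{equation}
\pi_g\alpha_g=\sum_{s\in S_g}\wt{\pi}_s\wt{\alpha}_s
\qquad\text{and}\qquad
\pi_g(1-\alpha_g)=\sum_{s\in S_g}\wt{\pi}_s(1-\wt{\alpha}_s).
\label{eq:weights}
\end{equation}
In particular, no $S_g$ is empty.
Each $S_g$ is then a singleton: by \eqref{eq:copy} if $\wt{\bpsi}$ is separated, and by counting if $\wt{G}\leq G$.
Thus $G=\wt{G}$, and we can relabel so that $S_g=\{g\}$.
The sum of the equations in \eqref{eq:weights} gives $\pi_g=\wt{\pi}_g$, and the first of them then gives $\alpha_g=\wt{\alpha}_g$.
\end{proof}

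\begin{pro}
\label{pro:2}
Proposition~\ref{pro:1} holds in each of the fourteen parsimonious models, with the further conclusions $\lambda_g=\wt{\lambda}_g$ and $\bOmega_g=\wt{\bOmega}_g$.
In particular, the VEE model and its submodels are identifiable when the cluster means are distinct.
\end{pro}

\begin{proof}
Each model is contained in VVV, and $\bSigma_g$ determines $\lambda_g=|\bSigma_g|^{1/d}$ and $\bOmega_g=\bSigma_g/\lambda_g$.
Distinct means imply \eqref{eq:sep}.
\end{proof}

\section{Further aspects}
\label{sec:further}

The proof of the theorem is complete, and nothing in this section is needed for it.

\subsection{Overfitted models}

Equations \eqref{eq:copy} and \eqref{eq:weights} were derived without assuming that $\wt{\bpsi}$ is separated or that $\wt{G}\leq G$.
Conversely, substituting them into \eqref{eq:model} gives $p(\bx;\bpsi)=p(\bx;\wt{\bpsi})$.
They therefore describe all representations of a separated mixture, with any number of clusters.
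Each is obtained by splitting clusters into copies with the same $(\bmu_g,\bSigma_g,\eta_g)$ and sharing the good and bad weights among the copies.

\subsection{Necessity of separation}

When the $\alpha_g$ range over all of $(0,1)$, condition \eqref{eq:sep} cannot be weakened.

\begin{pro}
\label{pro:3}
A parameterization $\bpsi$ of \eqref{eq:model} is, up to relabelling, the only one with its density and its number of clusters if and only if it is separated.
\end{pro}

\begin{proof}
Sufficiency is part of Proposition~\ref{pro:1}.
Suppose that clusters 1 and 2 violate \eqref{eq:sep}.
Their four components have a common mean and proportional covariance matrices, and any two distinct components of this kind, with any positive weights, form a cluster.
If clusters 1 and 2 have a component in common, move a small amount of its weight from one to the other.
This gives infinitely many parameterizations of the same density, whereas $\bpsi$ has finitely many relabellings.
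Otherwise, form one cluster from the two good components and another from the two bad ones.
The density is unchanged, and each new cluster differs from both of those it replaces.
\end{proof}

Necessity can fail under the restriction $\alpha_g>1/2$.
Take four centred univariate normal densities with variances $1,2,3,4$ and weights $0.4,0.1,0.3,0.2$.
By Lemma~\ref{lem:1}, a representation with two clusters is one of the three pairings of these terms.
None is separated, and only the pairing $\{1,2\},\{3,4\}$ satisfies the restriction.

\subsection{More than two levels of contamination}

Suppose that each cluster has $H$ components $\phi(\bx;\bmu_g,\eta\bSigma_g)$, $\eta\in E_g$, all with positive weights.
Here $E_g$ is a set of $H$ positive numbers in which $1$ has a prescribed rank.
The proof of Proposition~\ref{pro:1} now gives $a\wt{E}_s\subseteq E_g$.
These sets have the same size, so they are equal, and comparing the elements of the prescribed rank gives $a=1$.
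The rest of the proof is unchanged, with $H$ equations in \eqref{eq:weights}.
The case $H=3$, with $1$ in the middle, is Proposition~4.1 of \citet{YPM26}.

\section{Discussion}
\label{sec:disc}

The identifiability theorem of \citet{PM16} has been proved starting from the formula for the normal density.
The only facts used from outside are that base-3 expansions are unique and that a nonconstant real polynomial tends to $\pm\infty$.
One substitution replaces the univariate theorem, the choice of a separating direction, and the projection step.
The inequality $a<a\wt{\eta}_s$ replaces the comparison of alignments, and it needs separation on one side only.

The limit in Lemma~\ref{lem:1} may be taken along the integers.
Propositions~\ref{pro:1} and~\ref{pro:2} therefore remain true if the two densities are only assumed to agree at $\bgamma(1),\bgamma(2),\ldots$, a sequence that depends on nothing but the dimension.
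Because these points run far into the tails, the argument establishes uniqueness only and gives no rate of estimation.

\begin{thebibliography}{12}

\bibitem[{Arnold and Roche(2014)}]{AR14}
Arnold, A., Roche, D.~S., 2014. Multivariate sparse interpolation using randomized Kronecker substitutions. arXiv:1401.6694.

\bibitem[{Banfield and Raftery(1993)}]{BR93}
Banfield, J.~D., Raftery, A.~E., 1993. Model-based Gaussian and non-Gaussian clustering. Biometrics 49~(3), 803--821.

\bibitem[{Celeux and Govaert(1995)}]{CG95}
Celeux, G., Govaert, G., 1995. Gaussian parsimonious clustering models. Pattern Recognition 28~(5), 781--793.

\bibitem[{Delon and Desolneux(2020)}]{DD20}
Delon, J., Desolneux, A., 2020. A Wasserstein-type distance in the space of Gaussian mixture models. SIAM Journal on Imaging Sciences 13~(2), 936--970. Numbering as in arXiv:1907.05254.

\bibitem[{Fraiman et~al.(2024)Fraiman, Moreno, and Ransford}]{FMR24}
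Fraiman, R., Moreno, L., Ransford, T., 2024. A Cram\'er--Wold theorem for mixtures. arXiv:2410.22038.

\bibitem[{Kronecker(1882)}]{Kronecker82}
Kronecker, L., 1882. Grundz\"uge einer arithmetischen Theorie der algebraischen Gr\"ossen. Journal f\"ur die reine und angewandte Mathematik 92, 1--122.

\bibitem[{Punzo and McNicholas(2014)}]{PM14}
Punzo, A., McNicholas, P.~D., 2014. Robust clustering in regression analysis via the contaminated Gaussian cluster-weighted model. arXiv:1409.6019.

\bibitem[{Punzo and McNicholas(2016)}]{PM16}
Punzo, A., McNicholas, P.~D., 2016. Parsimonious mixtures of multivariate contaminated normal distributions. Biometrical Journal 58~(6), 1506--1537. Numbering as in arXiv:1305.4669.

\bibitem[{Teicher(1963)}]{Teicher63}
Teicher, H., 1963. Identifiability of finite mixtures. Annals of Mathematical Statistics 34~(4), 1265--1269.

\bibitem[{Tukey(1960)}]{Tukey60}
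Tukey, J.~W., 1960. A survey of sampling from contaminated distributions. In: Olkin, I. (Ed.), Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling. Stanford University Press, pp. 448--485.

\bibitem[{Yakowitz and Spragins(1968)}]{YS68}
Yakowitz, S.~J., Spragins, J.~D., 1968. On the identifiability of finite mixtures. Annals of Mathematical Statistics 39~(1), 209--214.

\bibitem[{Yi et~al.(2026)Yi, Punzo, and Melnykov}]{YPM26}
Yi, X., Punzo, A., Melnykov, V., 2026. A doubly contaminated normal distribution and its finite mixture model. arXiv:2612.36968.

\end{thebibliography}

\end{document}
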